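# The exact complexity of minimizing systems of pseudo-intents over finite chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vychodil proved that every data table over a finite residuated lattice has a system of pseudo-intents which determines a minimal base. We determine how hard it is to obtain the size of such a system from the table. Fix a finite linearly ordered residuated lattice and a hedge, and let $r$ be the number of non-zero idempotent degrees fixed by the hedge. Deciding whether a table has a system with at most $s$ members, $s$ being written in binary, is $\mathsf{PP}^{\mathsf{NP}}$-complete for $r=1$, $\mathsf{PSPACE}$-complete for $r=2$, and $\mathsf{NEXP}$-complete for $r\ge3$. In particular, for the four-element Gödel chain with the identity hedge, the problem lies outside $\mathsf{NP}$ unconditionally. If $r\ge3$ and $\mathsf{EXP}\ne\mathsf{NEXP}$, the best approximation ratio attainable in exponential time is $1+\Theta(\log r)$, whereas Vychodil's procedure has worst-case ratio $r$. The main tool is an encoding of exponentially large hitting set problems in tables of polynomial size.

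## 1 Introduction

A base of a data table is a set of if-then rules from which exactly the rules true in the table follow. For tables with yes/no attributes, the pseudo-intents of Guigues and Duquenne [8] give a base with the least number of rules. For graded attributes, the meaning of rules depends on a structure of truth degrees and on a linguistic hedge, and a table may have several *systems of pseudo-intents* [4]. Belohlavek and Vychodil [3] searched for such systems among maximal independent sets of exponentially large graphs. Later, Vychodil [22] showed that over a finite structure of degrees, some system can be computed in polynomial time from any complete set of rules, and that some system determines a minimal base. His procedure is guaranteed to return a system of the latter kind only if its input is already minimal. We ask how far the procedure can be improved in this respect when one starts from a table.

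The known algorithms which guarantee minimality [4, 11, 21] assume that the hedge is the globalization. The lower bounds known to us come from the yes/no case. There, counting pseudo-intents is Turing equivalent to a $\#\mathsf P$-complete problem [12], recognizing them is $\mathsf{coNP}$-complete [2], and they cannot be enumerated in output-polynomial time unless $\mathsf P=\mathsf{NP}$, as Babin [1] recently proved. All these tasks can be carried out in polynomial working space and exponential time.

We show that graded attributes lead to much harder problems. For every finite chain of degrees and every hedge, we find the exact complexity of deciding the size of a smallest system. Four degrees suffice for $\mathsf{NEXP}$-completeness. We also determine, up to a constant factor and assuming $\mathsf{EXP}\ne\mathsf{NEXP}$, how well a smallest system can be approximated in exponential time. Hardness for $\mathsf{NEXP}$ is familiar for inputs described by circuits [15], but a table describes its closed sets merely as intersections of shifted rows. Our main construction shows that bases of such tables can nevertheless simulate covering problems described by circuits.

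Section 2 fixes the notation and Section 3 states the results. Section 4 contains the proofs and an example, and Section 5 concludes the paper.

## 2 Preliminaries

Details on the following notions can be found in [4, 22]. Throughout, $\mathbf L=\langle L,\wedge,\vee,\otimes,\to,0,1\rangle$ is a *finite residuated chain*: $L$ is a finite chain with bounds $0\neq1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and $a\otimes b\le c$ iff $a\le b\to c$. A *hedge* is a map ${}^*\colon L\to L$ with $1^*=1$, $a^*\le a$, $(a\to b)^*\le a^*\to b^*$, and $a^{**}=a^*$. The set $K$ of its fixed points contains $0$ and $1$ and is closed under $\otimes$, and $a^*$ is the greatest element of $K$ which is at most $a$. We put
$$r=|\{e\in K;\ e\ne0,\ e\otimes e=e\}|.$$
Thus $r=1$ for the globalization ($K=\{0,1\}$) and for all hedges on Łukasiewicz chains. For a Gödel chain ($\otimes=\wedge$) with the identity hedge, $r=|L|-1$.

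Let $Y$ be a finite non-empty set of attributes. For $\mathbf L$-sets $A,M\in L^Y$ and $c\in L$, we define $A\subseteq M$, $A\cap M$, $c\otimes A$, and the *shift* $c\to M$ componentwise. The greatest $\mathbf L$-set is $1_Y$, and $\{{}^a/y\}$ has value $a$ at $y$ and $0$ elsewhere. Let $S(A,M)=\bigwedge_y(A(y)\to M(y))$. We say that $M$ *satisfies* the formula $A\Rightarrow B$ if $S(A,M)^*\le S(B,M)$, and *violates* it otherwise. Equivalently, $M$ satisfies $A\Rightarrow B$ iff
$$A\subseteq c\to M\ \text{ implies }\ B\subseteq c\to M\qquad\text{for all }c\in K.\tag{1}$$
A *theory* is a set of formulas, and its *models* are the $\mathbf L$-sets satisfying all of them. Models are closed under intersections and under shifts by elements of $K$.

A *table* (formal $\mathbf L$-context) $\mathbf I$ is a finite non-empty family of rows $I_x\in L^Y$, $x\in X$. Its *intents* are all intersections of the $\mathbf L$-sets $c\to I_x$ with $c\in K$ and $x\in X$. The least intent containing $A$ is denoted by $A^{\downarrow\uparrow}$. A theory is *complete* in $\mathbf I$ if its models are exactly the intents. We write $\mu(\mathbf I)$ for the least size of a complete theory, i.e., the size of a *minimal base*. Replacing $A\Rightarrow B$ by $A\Rightarrow A^{\downarrow\uparrow}$, which is called *saturating* the consequent, preserves completeness.

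A set $\mathcal P$ of non-intents is a *system of pseudo-intents* if a non-intent $P$ belongs to $\mathcal P$ exactly when it satisfies $Q\Rightarrow Q^{\downarrow\uparrow}$ for all $Q\in\mathcal P\setminus\{P\}$. In that case $\{P\Rightarrow P^{\downarrow\uparrow};\,P\in\mathcal P\}$ is complete and none of its proper subsets is.

Hardness always refers to polynomial-time many-one reductions. Recall that $\mathsf{PP}^{\mathsf{NP}}\subseteq\mathsf{PSPACE}\subseteq\mathsf{EXP}\subseteq\mathsf{NEXP}$, and that $\mathsf{NP}\ne\mathsf{NEXP}$ by the nondeterministic time hierarchy theorem. We write $[n]=\{1,\dots,n\}$.

## 3 Problem setting and results

The procedure of [22] takes a complete theory $\Sigma$, saturates its consequents, removes redundant formulas, and then enlarges antecedents without changing the number of formulas. In polynomial time, it yields a system of pseudo-intents with at most $|\Sigma|$ members. Hence $\mu(\mathbf I)$ is also the least size of a system of pseudo-intents [22, Corollary 3]. For fixed $\mathbf L$ and ${}^*$, we study the following problem.

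> **MinBase.** Given a table $\mathbf I$ and an integer $s$ in binary, decide whether $\mu(\mathbf I)\le s$.

**Theorem 1.** *For every finite residuated chain and every hedge, MinBase is*

1. *$\mathsf{PP}^{\mathsf{NP}}$-complete if $r=1$,*
2. *$\mathsf{PSPACE}$-complete if $r=2$,*
3. *$\mathsf{NEXP}$-complete if $r\ge3$.*

The first case includes ordinary formal contexts, for which it refines the Turing equivalence of [12]. In the third case, the hardness persists under approximation.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that the following hold for every finite residuated chain and every hedge.*

1. *A system of pseudo-intents with at most $(1+\ln r)\mu(\mathbf I)$ members can be computed in time polynomial in $|X|$ and $|L|^{|Y|}$. If $r\le2$, so can a smallest system.*
2. *If $r\ge3$, it is $\mathsf{NEXP}$-hard to distinguish $\mu(\mathbf I)\le s$ from $\mu(\mathbf I)>(1+\gamma\ln r)s$.*

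For comparison, the worst-case ratio of the procedure of [22] is exactly $r$, see Example 1. The theorems have the following immediate consequence.

**Corollary 3.** *Let $r\ge3$. Then MinBase is not in $\mathsf{NP}$, and no polynomial-time algorithm always returns a number between $\mu(\mathbf I)$ and $(1+\gamma\ln r)\mu(\mathbf I)$. Unless $\mathsf{EXP}=\mathsf{NEXP}$, no algorithm running in time $2^{\mathrm{poly}(|X|,|Y|)}$ always finds a system of pseudo-intents whose size is in this range.* ∎

The lower bounds for $r\geq 2$ come from a single construction. A *$(k,d)$-family* is given by a Boolean circuit which, on input $i\in[k]$ and $x\in\{0,1\}^n$, outputs a flag bit and $d$ strings from $\{0,1\}^m$, not necessarily distinct. If the flag is $1$, the set $E_{i,x}$ of these strings is a *member of class $i$*. We require that members $E_{i,x}$ and $E_{i,x'}$ be disjoint whenever $x\ne x'$. Let $\tau$ be the least size of a *hitting set*, i.e., a set of strings which meets every member.

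**Theorem 4.** *Fix $\mathbf L$, ${}^*$, and positive integers $k\le r$ and $d$. From a circuit describing a $(k,d)$-family, one can compute in polynomial time a table $\mathbf I$ and an integer $p$, bounded by a polynomial in the size of the circuit, such that*
$$\tau\le\mu(\mathbf I)\le\tau+p.$$

*Remark 1.* For $d=2$, a family is a graph with a proper edge coloring by $k$ colors, and $\tau$ is the number of its vertices minus the size of a largest independent set. Theorem 4 is thus a converse of sorts to [3]: independent set problems in exponentially large graphs reduce to problems about pseudo-intents of small tables.

## 4 Proofs and notes

We begin with the upper bounds. They follow by applying the argument of Guigues and Duquenne [8], relative to a background closure system as in Stumme [18], to each idempotent separately.

For a non-zero idempotent $e\in K$, let $\mathcal D_e$ consist of all $M\in L^Y$ such that $e\to M=M$ and $c\to M$ is an intent for all $c\in K$ with $c<e$. The set $\mathcal D_e$ is closed under intersections, and $A^e=e\to A^{\downarrow\uparrow}$ is the least intent in $\mathcal D_e$ containing $A$. For $M\in\mathcal D_e$ and $c\ge e$, we have $c\to M=M$. Therefore, by (1),
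$$M\in\mathcal D_e\text{ violates }A\Rightarrow A^{\downarrow\uparrow}\quad\text{iff}\quad A\subseteq M\text{ and }A^e\not\subseteq M.\tag{2}$$
Call a non-intent $P\in\mathcal D_e$ *quasi-closed* if every $A\subseteq P$ has $A^e\subseteq P$ or $A^e=P^e$. The pair $(e,P)$ is *critical* if $P$ is minimal among the quasi-closed $Q\in\mathcal D_e$ with $Q^e=P^e$. We say that $A$ *covers* $(e,P)$ if $P$ violates $A\Rightarrow A^{\downarrow\uparrow}$. In particular, $P$ covers $(e,P)$.

**Lemma 5.**

1. *For each $e$, every $A\in L^Y$ covers at most one critical pair $(e,P)$.*
2. *A theory $\Sigma=\{A\Rightarrow A^{\downarrow\uparrow};\,A\in\mathcal A\}$ is complete iff every critical pair is covered by some $A\in\mathcal A$.*
3. *Recognizing critical pairs is in $\mathsf{coNP}$.*

*Proof.* (1) If $A$ covers $(e,P)$ and $(e,Q)$, then $A\subseteq P\cap Q$ and $A^e=P^e=Q^e$. Thus $P\cap Q\in\mathcal D_e$ is a non-intent with $(P\cap Q)^e=A^e$. It is quasi-closed because $P$ and $Q$ are. Minimality gives $P=P\cap Q=Q$.

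(2) The condition is necessary since critical pairs involve non-intents. Conversely, let $\Sigma$ have a model $M_0$ which is not an intent. Take the least $c\in K$ such that $c\to M_0$ is not an intent, and the least $e\in K$ with $e\otimes c=c$. Then $c\ne0$, so $e\ne0$, and $e$ is idempotent by minimality. Since $b\to(c\to M_0)=(b\otimes c)\to M_0$, we get $c\to M_0\in\mathcal D_e$.

We may therefore choose $M$ minimal among the models of $\Sigma$ in $\mathcal D_e$ which are not intents. For $A\subseteq M$, the model $M\cap A^e$ either equals $M$, giving $A^e=M^e$, or is an intent, giving $A^e\subseteq M$. So $M$ is quasi-closed, and there is a critical pair $(e,P)$ with $P\subseteq M$ and $P^e=M^e$. If some $A\in\mathcal A$ covered it, we would have $A\subseteq M$ and $A^e=M^e\not\subseteq M$, although $M$ is a model.

(3) The intents in $\mathcal D_e$ are the intersections of the $\mathbf L$-sets $G=(e\otimes c)\to I_x$ with $c\in K$ and $x\in X$. We claim that a non-intent $P\in\mathcal D_e$ is quasi-closed iff $P\cap G$ is an intent whenever $P\not\subseteq G$. For necessity, apply the definition to $A=P\cap G$. For sufficiency, if $A\subseteq P$ and $A^e\ne P^e$, then some $G$ contains $A$ but not $P$, whence $A^e\subseteq P\cap G$. Thus quasi-closedness is decidable in polynomial time, and minimality is a $\mathsf{coNP}$ condition. ∎

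**Lemma 6.** *The upper bounds in Theorem 1 hold, and so does Theorem 2(1). Moreover, every system of pseudo-intents has at most $r\mu(\mathbf I)$ members.*

*Proof.* Let $\nu$ be the number of critical pairs. By Lemma 5, $\mu(\mathbf I)$ is the optimum of a set cover problem with $\nu$ elements and $|L|^{|Y|}$ sets of size at most $r$. This problem can be written down in time polynomial in $|X|$ and $|L|^{|Y|}$, so MinBase is in $\mathsf{NEXP}$. The greedy algorithm finds a cover within the factor $1+\ln r$ of the optimum [13], and the procedure of [22] turns it into a system. Each member of any system covers a critical pair which no other member covers, so every system has at most $\nu\le r\mu(\mathbf I)$ members.

If $r=1$, then $\mu(\mathbf I)=\nu$, and Lemma 5(3) puts MinBase in $\mathsf{PP}^{\mathsf{NP}}$.

If $r=2$, join two distinct critical pairs whenever some $A$ covers both. The resulting graph is bipartite, and $\mu(\mathbf I)$ equals $\nu$ minus the size of a maximum matching. Such a matching yields an optimal cover within the time bound of Theorem 2(1). The vertices and edges of the graph are recognizable in polynomial space. Bipartite perfect matching on $n$ vertices has uniform circuits of size $n^{O(\log n)}$ and depth $O(\log^2n)$ [7], and hence is decidable in polylogarithmic space. Matchings of a prescribed size reduce to perfect ones by adding vertices adjacent to all original vertices of the opposite side. Applying this to our exponentially large graph, with adjacencies recomputed on demand, takes polynomial space. ∎

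We turn to the lower bounds. The first step concerns ordinary sets. A *constraint system* $\Phi$ consists of pairwise disjoint sets $U_1,\dots,U_N$, non-empty *forbidden patterns* $F_1,\dots,F_q\subseteq\bigcup_vU_v$, and a set $O\subseteq[N]$ of *outputs*. We assume $N\ge2$, $|U_v|\ge2$, and $q\ge1$. The elements of $U_v$ are the *literals* (possible values) of the variable $v$. An *assignment* is a set consisting of one literal of each variable, and a *solution* is an assignment containing no $F_j$.

Take new elements $Z=\{z_{j,v};\,j\in[q],\,0\le v\le N\}$, and put $U=Z\cup\bigcup_vU_v$ and $\Omega=U\setminus\bigcup_{v\in O}U_v$. A subset of $U$ is *stable* if it is closed under the rules
$$F_j\Rightarrow\{z_{j,0}\},\qquad\{z_{j,v-1},\ell\}\Rightarrow\{z_{j,v}\}\quad(\ell\in U_v),\qquad\{z_{j,N}\}\Rightarrow\Omega.\tag{3}$$
It is *full* if it meets every $U_v$. Let $\mathcal C(\Phi)$ consist of $U$ and all stable sets which are not full. This family is closed under intersections. The *targets* of $\Phi$ are its solutions and, if $O\ne\emptyset$, those sets $\Omega\cup a$, with $a$ an assignment, which contain no solution.

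The first two kinds of rules in (3), and the sets $H_v$ and $Q$ in the next proof, are the clause chains and cuts of Babin [1]. We adapt his construction by adding the outputs and the last kind of rule.

**Lemma 7.**

1. *One can compute in polynomial time a list $\mathcal G\subseteq\mathcal C(\Phi)\setminus\{U\}$ whose intersections are exactly the members of $\mathcal C(\Phi)$.*
2. *Every stable set outside $\mathcal C(\Phi)$ contains a target.*
3. *No target is in $\mathcal C(\Phi)$. Proper subsets of solutions and intersections of two distinct targets are in $\mathcal C(\Phi)$.*

*Proof.* (1) Put $H_v=U\setminus(U_v\cup\{z_{j,w};\,j\in[q],\,w\ge v\})$ for $v\in[N]$. Let $Q$ range over the singletons of literals and the sets
$$\{\ell,z_{j,0},\dots,z_{j,w}\}\quad(\ell\in F_j),\qquad U_u\cup\{z_{j,u},\dots,z_{j,w}\}\quad(1\le u\le w).$$
Both $H_v$ and $U\setminus Q$ are closed under the first two kinds of rules, and $H_v$ contains no $z_{j,N}$. Hence $H_v\setminus Q\in\mathcal C(\Phi)$. Let $\mathcal G$ consist of these sets and of the sets $U\setminus(U_v\cup\{\ell\})$ with $v\in O$ and $\ell\in U\setminus\Omega$. The latter are stable because they contain $\Omega$.

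Given $C\in\mathcal C(\Phi)$ and $y\in U\setminus C$, we need a member of $\mathcal G$ containing $C$ but not $y$. If $\Omega\subseteq C$, then $C$ misses some $U_v$ with $v\in O$, and $U\setminus(U_v\cup\{y\})$ works. Otherwise, $C$ contains no $z_{j,N}$. Let $v$ be the last variable with $C\cap U_v=\emptyset$. Any $z_{j,w}\in C$ with $w\ge v$ would force $z_{j,N}\in C$, so $C\subseteq H_v$.

It remains to find $Q\ni y$ disjoint from $C$. For a literal $y$, take $\{y\}$. For $y=z_{j,w}$, take the least $u$ such that none of $z_{j,u},\dots,z_{j,w}$ is in $C$. If $u=0$, then $C$ omits some $\ell\in F_j$. If $u>0$, then $z_{j,u-1}\in C$, so $C$ misses $U_u$. Either case provides $Q$.

(2) Such a set $C$ differs from $U$ and contains an assignment $a$. If $a$ is not a solution, it contains some $F_j$, and (3) gives $z_{j,0},\dots,z_{j,N}\in C$ and $\Omega\subseteq C$. Then $O\ne\emptyset$, and $\Omega\cup a\subseteq C$ either is a target or contains a solution.

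(3) Targets are stable, full, and different from $U$. Proper subsets of solutions are stable and not full. Two distinct solutions disagree on some variable, and a target $\Omega\cup a$ disagrees with every other target on some output. Thus the intersection of two distinct targets is stable and not full. ∎

Next, we place $k\le r$ such closure systems in one graded table. Fix non-zero idempotents $e_1<\dots<e_k$ in $K$. The *$i$th cut* of $A\in L^Y$ is $A_i=\{y;\,A(y)\ge e_i\}$. For $a\in L$, let $\bar a$ be the greatest degree such that $\bar a\ge e_i$ iff $a\ge e_i$, for all $i$. Call $M\in L^Y$ *regular* if all its values have the form $\bar a$. Each chain $C_1\supseteq\dots\supseteq C_k$ of subsets of $Y$ is the sequence of cuts of exactly one regular $\mathbf L$-set, denoted by $\langle C_1,\dots,C_k\rangle$. With $C$ first appearing in the $i$th position, we write
$$\langle C\rangle^i=\langle Y,\dots,Y,C,C,\dots,C\rangle,\qquad\langle C\rangle_i=\langle Y,\dots,Y,C,\emptyset,\dots,\emptyset\rangle.$$
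The *leading cut* of a regular $M\ne1_Y$ is its first cut different from $Y$.

For regular $M$, we have $A\subseteq M$ iff $A_i\subseteq M_i$ for all $i$. By idempotency, $c\otimes a\ge e_i$ iff $c\ge e_i$ and $a\ge e_i$. Consequently, if exactly $i$ of the degrees $e_j$ are at most $c$, then $c\to M=\langle M_1,\dots,M_i,M_i,\dots,M_i\rangle$, which means $1_Y$ for $i=0$. Together with (1), this shows that a regular $M$ violates $A\Rightarrow B$ iff
$$\text{for some }i,\quad A_j\subseteq M_j\text{ for all }j\le i,\quad\text{and}\quad B_i\not\subseteq M_i.\tag{4}$$

**Lemma 8.** *Let $\Phi_1,\dots,\Phi_k$ be constraint systems with the same set $U$, and let $\lambda_1,\dots,\lambda_k\colon Y\to U$ be surjections. One can compute in polynomial time a table $\mathbf I$ with attributes $Y$ and a theory $\Sigma_0$ with the following properties.*

1. *The intents are $1_Y$ and the regular $M$ whose leading cut $M_i$ equals $\lambda_i^{-1}(C)$ for some $C\in\mathcal C(\Phi_i)$.*
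2. *All intents are models of $\Sigma_0$. Every other model $M$ of $\Sigma_0$ is regular, and its leading cut $M_i$ contains $\lambda_i^{-1}(P)$ for some target $P$ of $\Phi_i$.*

*Proof.* (1) Let $\mathcal M$ be the described family. It is closed under intersections and, by the formula for $c\to M$, under shifts. For every $i$ and every $G$ in the list of Lemma 7 for $\Phi_i$, take the row $\langle\lambda_i^{-1}(G)\rangle^i$. For all $j>i$ and $y\in Y$, take also the row obtained from it by deleting $y$ from the cuts $j,\dots,k$. All rows lie in $\mathcal M$, hence so do all intents.

Conversely, let $M\in\mathcal M$ have the leading cut $M_i=\lambda_i^{-1}(C)$. The rows $\langle\lambda_i^{-1}(G)\rangle^i$ with $G\supseteq C$ contain $M$, and their intersection is $\langle M_i\rangle^i$. If $j>i$ and $y\notin M_j$, then any of these rows still contains $M$ after $y$ is deleted from the cuts $j,\dots,k$. So $M$ is an intersection of rows.

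(2) Put in $\Sigma_0$ all formulas $\{{}^a/y\}\Rightarrow\{{}^{\bar a}/y\}$. Their models are regular, and every regular $\mathbf L$-set satisfies them by (4). For each $i$, add $\langle C\rangle_i\Rightarrow\langle C'\rangle_i$ in the following two cases:

- $C=\{y\}$ and $C'=\{y'\}$, where $\lambda_i(y)=\lambda_i(y')$;
- $C$ and $C'$ are the $\lambda_i$-preimages of the two sides of a rule (3) of $\Phi_i$.

By (4), a regular $M$ violates $\langle C\rangle_i\Rightarrow\langle C'\rangle_i$ iff its leading cut is the $i$th one, $C\subseteq M_i$, and $C'\not\subseteq M_i$. Hence the models of $\Sigma_0$ are $1_Y$ and the regular $M$ whose leading cut $M_i$ is the $\lambda_i$-preimage of a stable set of $\Phi_i$. Now apply Lemma 7(2). ∎

We now choose the maps $\lambda_i$ so that a single formula can exclude several solutions exactly when the corresponding members of a family share an element.

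*Proof of Theorem 4.* After padding the strings, we may assume $m\ge kd$. Take a two-valued variable for each input and each gate of the circuit. For each $T\subseteq[m]$ with $|T|=kd$, take a *test variable* whose values are the non-empty subsets of $\{0,1\}^T$. The system $\Phi_i$ has $O=\emptyset$, and its patterns forbid:

- a wrong bit in the encoding of $i$, and the value $0$ of the flag;
- a value of a gate which is inconsistent with the values of its inputs;
- a value of a test variable $T$ other than the set of restrictions to $T$ of the $d$ output strings.

Since $k$ and $d$ are fixed, these systems have polynomial size. They have equally many patterns, and hence the same $U$. The solutions of $\Phi_i$ correspond bijectively to the members $E_{i,x}$ of class $i$, and we denote them by $a_{i,x}$.

For a two-valued variable $v$, put $R_v=U_v^k$. For a test variable $v$, let $R_v\subseteq U_v^k$ consist of the tuples of values with a non-empty intersection. Put $Y=Z\cup\bigcup_vR_v$. Let $\lambda_i$ be the identity on $Z$ and the $i$th projection on each $R_v$. It is surjective because $R_v$ contains the constant tuples. Take $\mathbf I$ and $\Sigma_0$ from Lemma 8, and put $p=|\Sigma_0|$ and $P_{i,x}=\lambda_i^{-1}(a_{i,x})$.

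*Claim.* Let $J$ be a non-empty set of indices $(i,x)$ of members. Then $\bigcap_JE_{i,x}\ne\emptyset$ iff $\bigcap_JP_{i,x}$ meets every $R_v$.

If $J$ contains $(i,x)$ and $(i,x')$ with $x\ne x'$, both conditions fail: the two members are disjoint, and $P_{i,x}\cap P_{i,x'}$ misses $R_v$ for an input bit $v$ on which $x$ and $x'$ differ. Assume therefore that each class occurs in $J$ at most once.

Let $h\in\bigcap_JE_{i,x}$. For a variable $v$, form a tuple whose $i$th entry is the value of $v$ in $a_{i,x}$ whenever $(i,x)\in J$. Fill the remaining entries with $\{h|_T\}$ if $v$ is the test variable $T$, and arbitrarily otherwise. This tuple lies in $R_v\cap\bigcap_JP_{i,x}$.

Conversely, $\bigcup_JE_{i,x}$ has at most $kd$ strings, so restriction to some $T$ of size $kd$ is injective on it. If $\bigcap_JP_{i,x}$ meets $R_T$, then the restrictions of the members to $T$ have a common element. By injectivity, so do the members. This proves the claim.

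*Upper bound.* For each $h$ in a smallest hitting set, let $C_h$ be the intersection of all $P_{i,x}$ with $h\in E_{i,x}$, and add $\langle C_h\rangle^1\Rightarrow1_Y$ to $\Sigma_0$. By (4), a regular $M\ne1_Y$ violates this formula iff its leading cut contains $C_h$. By the claim, $C_h$ meets every $R_v$, whereas the leading cut of an intent misses some $R_v$. So all intents satisfy the new formulas. The leading cut of any other model of $\Sigma_0$ contains some $P_{i,x}$, and therefore some $C_h$. The extended theory is thus complete, and $\mu(\mathbf I)\le\tau+p$.

*Lower bound.* None of the $\mathbf L$-sets $W_{i,x}=\langle P_{i,x}\rangle^i$ is an intent. Suppose that $W_{i,x}$ violates a formula $A\Rightarrow B$ which all intents satisfy. Then
$$A_i\subseteq P_{i,x}\quad\text{and}\quad A_i\text{ meets every }R_v.\tag{5}$$
The inclusion follows from (4). If $A_i$ missed $R_v$, then $W'=\langle P_{i,x}\setminus R_v\rangle^i$ would contain $A$. Since $W'$ is an intent by Lemmas 7(3) and 8, we would get $B\subseteq W'\subseteq W_{i,x}$, a contradiction.

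Consider a formula $A\Rightarrow B$ of a complete theory, and let $J$ consist of all $(i,x)$ such that $W_{i,x}$ violates it. If $J\ne\emptyset$, let $j$ be the greatest class occurring in $J$. Since cuts decrease, (5) gives $A_j\subseteq\bigcap_JP_{i,x}$, and $A_j$ meets every $R_v$. By the claim, we can choose a string in $\bigcap_JE_{i,x}$. Every $W_{i,x}$ violates some formula of the theory, so the chosen strings form a hitting set. Hence $\tau\le\mu(\mathbf I)$. ∎

*Remark 2.* The additive error can be made negligible. Prefixing $t$ new input bits to $x$ and to all output strings replaces the family by $2^t$ disjoint copies and enlarges the circuit by $O(t)$. For any fixed $\delta>0$, a logarithmic $t$ therefore gives
$$2^t\tau\le\mu(\mathbf I)\le2^t(\tau+\delta).$$
With $\delta<1$ and the threshold $\lfloor2^t(s+\delta)\rfloor$, the question whether $\tau\le s$ reduces to MinBase. For $s\ge1$, a gap between $\tau\le s$ and $\tau>gs$ becomes a gap of ratio $g/(1+\delta)$ for $\mu$.

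It remains to supply hard families. For this we use standard reductions, in forms which can be carried out on circuits and which yield few classes.

A *constraint graph* of degree $D$ over an alphabet $\Lambda$ has a vertex set $V$, the set of *arcs* $V\times[D]$, and an involution $\rho$ on the arcs. The arc $(v,j)$ has tail $v$, and its head is the tail of $\rho(v,j)$. Each arc carries a relation on $\Lambda$. A labeling $V\to\Lambda$ *violates* the arc if the labels of its tail and head are not in this relation. The graph is *satisfiable* if some labeling violates no arc. It is given by $|V|$ in binary and by a circuit computing $\rho$ and the relations.

**Lemma 9.** *For some fixed $D$, $\Lambda$, and $\varepsilon>0$, it is $\mathsf{NEXP}$-hard to distinguish satisfiable constraint graphs from those in which every labeling violates at least $\varepsilon D|V|$ arcs.*

*Proof.* We use the doubly explicit PCP theorem of Jeronimo and Wu [10, Theorem A.1]. It provides constants $q$ and $\kappa<1$ such that it is $\mathsf{NEXP}$-hard to distinguish satisfiable systems of $q$-ary Boolean constraints from those in which at most a fraction $\kappa$ of the constraints can be satisfied. The systems have a given exponential size, and the following are computable in polynomial time: the variables of a constraint, the length and any entry of the list of constraints containing a variable, and the position of a constraint in such a list.

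We apply expander replacement [16], as is also done in [10]. For every $b$, the Margulis–Gabber–Galil graph on $\mathbb Z_b^2$ is given by four explicit affine bijections and their inverses, and its edge expansion is at least an absolute constant $\eta>0$ [9, Section 8]. For a variable occurring in $t$ constraints, take this graph with $b=\lceil\sqrt t\,\rceil$, number its points from $0$, and assign the point $u$ to the constraint in position $u\bmod t$. Each of the $t$ constraints receives between one and four points.

Let $V$ be the set of constraints and $\Lambda=\{0,1\}^q$, a label being an assignment to the variables of the constraint. The arcs are inherited from the expanders and padded with loops to $D=32q$. Each arc requires that the label of its tail satisfy the tail. An arc from the expander of a variable also requires that both labels agree on that variable. A satisfiable system gives a satisfiable graph.

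Conversely, let a labeling violate $u$ arcs. Give each variable the value it has at the majority of the points of its expander. In total, at most $u/\eta$ points are in a minority. A constraint which fails under this assignment either has a label which does not satisfy it or owns a minority point. In the negative case, we thus have $(1-\kappa)|V|\le u+u/\eta$. ∎

**Lemma 10.** *Fix $D$ and $\Lambda$. From a constraint graph, one can compute in polynomial time a $(3,2)$-family and a positive integer $s=O(|V|)$ with the following properties. If the graph is satisfiable, then $\tau=s$. If every labeling violates at least $u$ arcs, then $\tau\ge s+u/(2D)$.*

*Proof.* Form the usual conflict graph $G$ on $V\times\Lambda$, possibly with loops. That is, join $(v,\alpha)$ and $(w,\beta)$ if $v=w$ and $\alpha\ne\beta$, or if an arc from $v$ to $w$ forbids $(\alpha,\beta)$. Its degrees, with loops counted twice, are bounded by a constant $\Delta\geq 2$, and neighbors are computable using $\rho$. Let $\iota\le|V|$ be the size of a largest independent set. If the constraint graph is satisfiable, then $\iota=|V|$. In general, a largest independent set extends to a labeling which violates at most $2D(|V|-\iota)$ arcs.

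Replace each vertex of $G$ by a path with $2\Delta-1$ vertices whose edges alternate between classes 1 and 2. Call the $\Delta$ odd-numbered vertices of the path *ports*. Replace each edge of $G$ by an edge of class 3 between ports of its ends, using each port at most once and allocating ports in the lexicographic order of neighbors. The edges, each listed once, form a $(3,2)$-family.

A hitting set needs at least $\Delta-1$ vertices of each path, and with exactly $\Delta-1$ it contains no port of that path. The paths where this happens therefore form an independent set of $G$. Conversely, an independent set gives a hitting set consisting of the non-ports of its paths and the ports of all other paths. Hence $\tau=\Delta|\Lambda||V|-\iota$, and we put $s=(\Delta|\Lambda|-1)|V|$. ∎

The next reduction is that of Lund and Yannakakis [14]. For its use with sets of bounded size, compare Trevisan [20].

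**Lemma 11.** *There is an absolute constant $c_0$ such that for every integer $g\ge2$, there are $k\le2^{c_0g}$ and $d$ for which it is $\mathsf{NEXP}$-hard to distinguish $\tau\le s$ from $\tau>gs/16$, given a $(k,d)$-family and $s\ge1$.*

*Proof.* Start with a graph from Lemma 9. Form a bipartite multigraph whose left vertices are the arcs, labeled from $\Lambda^2$, and whose right vertices form $D$ copies of $V$, labeled from $\Lambda$. Join each arc to all copies of its tail and of its head. This multigraph is $2D$-regular. A left label is *admissible* if it lies in the relation of the arc. An edge is *satisfied* if the left label is admissible and its appropriate component equals the right label.

In the positive case, all edges can be satisfied. In the negative case, considering each copy of $V$ separately shows that at most a fraction $1-\varepsilon/2$ can. By the parallel repetition theorem [17], in the $\ell$-fold product, where vertices, edges, and labels are $\ell$-tuples, this fraction is at most $2^{-\theta\ell}$. Here $\theta>0$ depends only on $\varepsilon$ and $\Lambda$. Choose $\ell=O(\log g)$ with $2^{-\theta\ell}<3/g^2$ and $|\Lambda|^\ell>g$. Each edge $f$ of the product has a projection $\pi_f$ from left labels to $\Lambda^\ell$. Let $s$ be the number of vertices of the product.

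Fix a family $\mathcal B$ of non-empty subsets of $\Lambda^\ell$ such that, for all disjoint $Q,Q'\subseteq\Lambda^\ell$ of size at most $g/2$, some $B\in\mathcal B$ avoids $Q$ and contains $Q'$. It suffices to consider $Q'\ne\emptyset$. A random subset works for a given pair with probability at least $2^{-g}$, and there are at most $(|\Lambda|^\ell+1)^g$ pairs. So we can have $|\mathcal B|=2^{O(g)}$.

For each edge $f$ with left end $u$ and right end $w$, and each $B\in\mathcal B$, take the member
$$\{(w,\beta);\ \beta\in B\}\ \cup\ \{(u,\alpha);\ \alpha\text{ admissible},\ \pi_f(\alpha)\notin B\}.$$
Its class is given by $B$ and by the positions of $f$ in the lists of edges at $u$ and at $w$. Distinct edges with the same two positions have no common end, so the members of each class are disjoint. There are $(2D)^{2\ell}|\mathcal B|=2^{O(g)}$ classes. The members have bounded size and are computable in polynomial time from the class and $u$.

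In the positive case, a labeling satisfying all edges is a hitting set of size $s$. In the negative case, suppose there is a hitting set of size at most $gs/16$. It gives more than $g/2$ labels to at most $s/8$ vertices. By regularity, at least $3/4$ of the edges avoid these vertices. For such an edge $f$, let $Q$ be the set of labels given to $w$, and let $Q'$ be the set of projections of the admissible labels given to $u$. If $Q$ and $Q'$ were disjoint, some member would be missed. Therefore, choosing one of the given labels at random at each vertex satisfies $f$ with probability at least $4/g^2$. Some labeling then satisfies at least a fraction $3/g^2$ of all edges, a contradiction. ∎

*Proof of Theorem 1.* By Lemma 6, only hardness remains to be shown.

*Case $r=1$.* By [19], $\mathsf{PP}^{\mathsf{NP}}$ is the class obtained by applying a threshold counting quantifier to $\mathsf{NP}$. So it is $\mathsf{PP}^{\mathsf{NP}}$-hard to decide, for a circuit $\varphi$, whether at least a given number of strings $x$ admit a $y$ with $\varphi(x,y)=1$. Let $f(x,y,b)=(1,x)$ if $b=\varphi(x,y)=1$, and let $f(x,y,b)$ be the zero string otherwise. The size of the range of $f$ exceeds the number of such $x$ by one.

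Write $f\colon\{0,1\}^n\to\{0,1\}^m$. Let $\Phi$ have a variable for each input and gate of a circuit for $f$, let its patterns forbid inconsistent values of gates, and let $O$ consist of the $m$ output gates, taken to be distinct. The number of targets is
$$\sigma=2^n+2^m-|\mathrm{range}(f)|.$$
Apply Lemma 8 with $k=1$, $Y=U$, and the identity map. Adding $\langle P\rangle\Rightarrow1_Y$ to $\Sigma_0$ for every target $P$ gives a complete theory.

On the other hand, let $A\Rightarrow B$ belong to a complete theory. It cannot be violated by both $\langle P\rangle$ and $\langle P'\rangle$ for distinct targets $P,P'$. Otherwise $A$, and hence $B$, would be contained in $\langle P\cap P'\rangle$, which is an intent by Lemma 7(3). Thus $\sigma\le\mu(\mathbf I)\le\sigma+|\Sigma_0|$. Replacing $f$ by $(c,u)\mapsto(c,f(u))$ with $c\in\{0,1\}^t$ multiplies $\sigma$ by $2^t$, which absorbs the error as in Remark 2.

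*Case $r=2$.* We use the reduction of reachability to matching from [6]. Take a deterministic polynomial-space machine and an input. Let $V$ be the set of all configurations within the space bound, with the initial configuration $v_0$ and a unique accepting configuration $v_1\ne v_0$. Form a bipartite graph with sides $V\setminus\{v_1\}$ and $V\setminus\{v_0\}$, joining each left vertex to its own copy and to its successor whenever these exist. The degrees are bounded, and neighbors are computable in polynomial time.

A perfect matching is a bijection $h\colon V\setminus\{v_1\}\to V\setminus\{v_0\}$ sending each configuration to itself or to its successor. An accepting run gives such a bijection, which fixes all configurations outside the run. Conversely, the sequence $v_0,h(v_0),h(h(v_0)),\dots$ has no repetitions, so it is a run ending in $v_1$.

We may assume that no vertex is isolated, since otherwise the input is rejected; only $v_0$ and $v_1$ need to be checked. For each vertex, take the set of incident edges as a member, its class being the side of the vertex. This is a $(2,d)$-family for a constant $d$, and $\tau\le|V|-1$ iff there is a perfect matching. Apply Theorem 4 and Remark 2.

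*Case $r\ge3$.* Combine Lemmas 9 and 10 with Theorem 4 and Remark 2. ∎

*Remark 3.* The PCP theorem is not essential for Theorem 1. Tiling an exponentially large torus by a suitable fixed set of tiles, with a prescribed initial segment, is $\mathsf{NEXP}$-hard [5, Section 6.1]. This is a satisfiability problem for constraint graphs with $D=4$, and Lemma 10 applies with $u=1$.

*Proof of Theorem 2.* Part 1 was proved in Lemma 6. For part 2, Lemmas 9 and 10 with Theorem 4 and Remark 2 give a hard gap of some absolute ratio $g_0>1$ for all $r\ge3$. If $g=\lfloor(\log_2r)/c_0\rfloor>32$, then Lemma 11 gives in the same way, with $\delta=1$, a hard gap of ratio $g/32$. For a sufficiently small absolute $\gamma>0$, we have $\max\{g_0,g/32\}\ge1+\gamma\ln r$ for all $r\ge3$. ∎

*Example 1.* By Lemma 6, the procedure of [22] returns at most $r\mu(\mathbf I)$ pseudo-intents. We show that the factor $r$ cannot be lowered. Apply the construction of Theorem 4 with $k=r$ and $E_{i,x}=\{x\}$ for all $i\in[r]$ and $x\in\{0,1\}^n$. Then $\mu(\mathbf I)\le2^n+n^{O(1)}$. By Lemma 8, the theory
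$$\Sigma_0\cup\{\langle P_{i,x}\rangle_i\Rightarrow\langle Y\rangle_i;\ i\in[r],\ x\in\{0,1\}^n\}$$
is complete.

Its only antecedent satisfying (5) for a given $(i,x)$ is $\langle P_{i,x}\rangle_i$. Indeed, the $i$th cut of any other antecedent has at most one element, or meets $Z$, or is the preimage of a forbidden pattern or of another solution. Hence, even after saturation, $W_{i,x}$ violates only the formula with this antecedent, and that formula is never removed as redundant. The procedure returns at least $r2^n$ pseudo-intents, so its ratio tends to $r$ as $n$ grows.

## 5 Conclusion

Over a finite chain, the number $r$ of non-zero idempotents fixed by the hedge determines the complexity of minimizing systems of pseudo-intents of a table. For $r\le2$, the smallest system whose existence was proved in [22] can be found in exponential time. For $r\ge3$, the ratio $r$ of the procedure of [22] can be improved to $1+\ln r$ in exponential time, but not to $1+\gamma\ln r$ unless $\mathsf{EXP}=\mathsf{NEXP}$. In particular, the Łukasiewicz and Gödel structures compared in the experiments of [22] lie at opposite ends of the classification. We have not determined the best constant $\gamma$, nor the classification for structures of degrees which are not linearly ordered.

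## References

1. M. Babin, *Completeness of canonical closure representations is coNP-complete*, arXiv:2607.18534, 2026.
2. M. A. Babin, S. O. Kuznetsov, *Recognizing pseudo-intents is coNP-complete*, Proc. CLA 2010.
3. R. Belohlavek, V. Vychodil, *Fuzzy attribute implications: computing non-redundant bases using maximal independent sets*, Proc. AI 2005, LNCS 3809.
4. R. Belohlavek, V. Vychodil, *Attribute dependencies for data with grades*, arXiv:1402.2071.
5. E. Börger, E. Grädel, Y. Gurevich, *The Classical Decision Problem*, Springer, 1997.
6. A. K. Chandra, L. Stockmeyer, U. Vishkin, *Constant depth reducibility*, SIAM J. Comput. 13 (1984).
7. S. Fenner, R. Gurjar, T. Thierauf, *Bipartite perfect matching is in quasi-NC*, Proc. STOC 2016.
8. J.-L. Guigues, V. Duquenne, *Familles minimales d'implications informatives résultant d'un tableau de données binaires*, Math. Sci. Humaines 95 (1986).
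9. S. Hoory, N. Linial, A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc. 43 (2006).
10. F. G. Jeronimo, P. Wu, *The power of unentangled quantum proofs with non-negative amplitudes*, Proc. STOC 2023; arXiv:2402.18790.
11. J. Konecny, *LinCbO for data with grades: computing the Duquenne–Guigues basis of a fuzzy formal context*, arXiv:2612.00014, 2026.
12. S. O. Kuznetsov, S. Obiedkov, *Counting pseudo-intents and #P-completeness*, Proc. ICFCA 2006.
13. L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Math. 13 (1975).
14. C. Lund, M. Yannakakis, *On the hardness of approximating minimization problems*, J. ACM 41 (1994).
15. C. H. Papadimitriou, M. Yannakakis, *A note on succinct representations of graphs*, Inform. and Control 71 (1986).
16. C. H. Papadimitriou, M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci. 43 (1991).
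17. R. Raz, *A parallel repetition theorem*, SIAM J. Comput. 27 (1998).
18. G. Stumme, *Attribute exploration with background implications and exceptions*, in: Data Analysis and Information Systems, Springer, 1996.
19. J. Torán, *Complexity classes defined by counting quantifiers*, J. ACM 38 (1991).
20. L. Trevisan, *Non-approximability results for optimization problems on bounded degree instances*, Proc. STOC 2001.
21. V. Vychodil, *On minimal sets of graded attribute implications*, arXiv:1405.7076.
22. V. Vychodil, *Computing sets of graded attribute implications with witnessed non-redundancy*, arXiv:1511.01640.
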